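\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ain}{\alpha_{\mathrm{in}}}
\newcommand{\alo}{\alpha_{\mathrm{lo}}}
\newcommand{\as}{\alpha^\ast}
\newcommand{\ks}{k^\ast}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Limits of the Adaptive Quasi-Optimality and Regi\'nska Rules\\ for Large-Scale Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gazzola and Sabat\'e Landman choose the Tikhonov parameter by taking one Newton step per Golub--Kahan iteration. They prove convergence for the discrepancy principle. They leave it open for the quasi-optimality and Regi\'nska criteria, where Newton's method is applied to Gauss--Radau upper bounds, starting from a guess $\ain$ at an iteration $\ks$. This paper shows that their theorem extends to neither criterion, even in exact arithmetic. Given $\ks$ and a positive threshold, any problem with $A^Tb\neq0$ can be enlarged, with an arbitrarily small relative change of the functional, so that the parameters tend to infinity from every guess above the threshold. Under steepness and convexity assumptions to the left of a local minimizer $\as$, convergence from $\ain\leq\as$ is proved when $\ks+\log(\as/\ain)\geq C\|A\|/\sqrt{\as}$. For the quasi-optimality criterion this condition is sharp up to the constant. The analysis rests on the fact that Gauss and Gauss--Radau rules give nested bounds for the logarithmic derivatives of both functionals. An update that uses both bounds converges monotonically, from every initial guess, to the nearest downhill critical point whenever there is one.
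\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the choice of the regularization parameter for large discrete ill-posed problems
\[
Ax+e=b,\qquad A\in\R^{m\times n},
\]
where $e$ is unknown noise. Exact arithmetic and $A^Tb\neq0$ are assumed throughout. For $\alpha>0$, the Tikhonov solution is $x(\alpha)=(A^TA+\alpha I)^{-1}A^Tb$. When $\|e\|$ is not available, $\alpha$ is often taken to be a minimizer of one of the functionals
\begin{align}
P(\alpha)&=\alpha^2\,x(\alpha)^T(A^TA+\alpha I)^{-2}x(\alpha),\tag{QO}\label{QO}\\
P(\alpha)&=\|b-Ax(\alpha)\|\,\|x(\alpha)\|.\tag{R}\label{Reg}
\end{align}
These define the quasi-optimality criterion \cite{TG} and the Regi\'nska criterion \cite{Reg}.

Evaluating $P$ is expensive, but $k$ steps of Golub--Kahan bidiagonalization (GKB) provide a cheap Gauss--Radau upper bound $P_k$ and a cheap Gauss lower bound $P_k^L$. Gazzola and Sabat\'e Landman \cite{GS} merge the GKB iterations and the search for $\alpha$ into a single loop. For (\ref{QO}) and (\ref{Reg}), their Algorithm~3 is the recursion
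\begin{equation}\label{rec}
\alpha_{\ks}=\ain,\qquad \alpha_{k+1}=\alpha_k-\frac{P_k'(\alpha_k)}{P_k''(\alpha_k)},\quad k\geq\ks\geq2 .
\end{equation}
For the discrepancy principle they prove that an analogous recursion converges monotonically \cite[Corollary~1]{GS}. For (\ref{rec}) they report good results with $\ks=2$ and $\ain=10^{-10}$, but no convergence theorem. They name three obstacles: $P$ can have several critical points, the derivatives $P_k'$ might not be nested, and it is unclear how to select $\ks$.

The aim here is to determine how much of the theory for the discrepancy principle carries over. For a local minimizer $\as$ of $P$, let
\[
\kappa=\|A\|^2/\as .
\]
The results are the following.
\begin{enumerate}
\item For both criteria, the logarithmic derivatives of $P_k$ and $P_k^L$ are nested lower and upper bounds for that of $P$ (Corollary~\ref{cor:slopes}).
\item For both criteria, (\ref{rec}) can nevertheless diverge. For fixed $\ks$, appending singular values to any given problem makes $\alpha_k\to\infty$ for all $\ain$ above a prescribed positive threshold, while $P$ changes arbitrarily little (Theorem~\ref{thm:div}).
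\item Suppose that $\ain\leq\as$ and that $P$ satisfies the steepness and convexity conditions (H1) and (H2) of Section~\ref{sec:conv}, under which Newton's method for $P$ itself converges. Then, for both criteria, (\ref{rec}) converges to $\as$ provided that
\begin{equation}\label{threshold}
\ks+\log(\as/\ain)\geq C\sqrt\kappa ,
\end{equation}
where $C$ depends only on the constant in those conditions (Theorem~\ref{thm:conv}). For (\ref{QO}), the order $\sqrt\kappa$ cannot be lowered (Proposition~\ref{prop:sharp}). With $\ks=2$, a guarantee over this class therefore requires an initial guess that is exponentially small in $\sqrt\kappa$.
\item For both criteria, a single-loop update that also consults $P_k^L$ converges monotonically to the nearest downhill critical point of $P$, if there is one. No other condition on $P$, $\ks$ or $\ain$ is needed (Theorem~\ref{thm:two}).
\end{enumerate}

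Several ingredients have a long history. Quadrature bounds for the values of parameter choice functionals go back to \cite{CGR,GvM}, and their monotonicity in $k$ is studied in \cite{Hanke,LRW}. Bounds for the curvature of the L-curve are obtained in \cite{CHR} by combining upper and lower bounds for separate integrals. In Theorem~\ref{thm:ratio} below, by contrast, the same rule is used in the numerator and in the denominator of a quotient. For (\ref{Reg}), a monotone fixed-point iteration is due to Baz\'an \cite{Bazan}. It is applied to successive projected problems in \cite{BB}, and it is the closest precedent for Theorem~\ref{thm:two}. The single-loop methods of \cite{CSV,GN} concern the discrepancy principle. The idea of hiding the bottom of a spectrum from a Krylov method for about $\sqrt\kappa$ steps is familiar from complexity theory \cite{Nem}. We know of no earlier convergence or divergence theorem for (\ref{rec}).

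Section~\ref{sec:back} fixes the notation and proves two elementary lemmas. Section~\ref{sec:main} contains the general results, Section~\ref{sec:ex} gives two examples for (\ref{QO}), and Section~\ref{sec:end} lists what remains open.

\section{Background}\label{sec:back}

This section collects the facts about quadrature that are needed later, for which \cite{GM} is a general reference, and writes the two functionals in a common form.

\subsection{GKB and Gauss quadrature}

Let $\mu$ be a nonzero positive measure with finite support in $[0,\infty)$ and total mass $|\mu|$. Its $k$-node Gauss rule, regarded as a measure, is denoted by $\mu_k^G$. Its $k$-node Gauss--Radau rule with one node at the origin is denoted by $\mu_k^R$. Both have nonnegative weights and nodes in $[0,\max\operatorname{supp}\mu]$. They are exact for polynomials of degree at most $2k-1$ and $2k-2$, respectively, and they are determined by the corresponding moments. Once a rule coincides with $\mu$, it is defined to be $\mu$ for all larger $k$. The weight at the origin is
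\begin{equation}\label{christoffel}
\mu_k^R(\{0\})=\min\Big\{\int q^2\,d\mu:\ \deg q\leq k-1,\ q(0)=1\Big\}.
\end{equation}
Indeed, $q^2$ is integrated exactly, and $q$ can be chosen to vanish at the other nodes.

Let $\omega$ and $\nu$ be the spectral measures defined by
\[
\int\phi\,d\omega=b^T\phi(AA^T)b,\qquad \int\phi\,d\nu=(A^Tb)^T\phi(A^TA)A^Tb,
\]
so that $d\nu=t\,d\omega$. The rules $\omega_k^G$, $\omega_{k+1}^R$, $\nu_k^G$ and $\nu_k^R$ are available after $k$ GKB steps; see \cite[Section~2]{GS}.

\subsection{The functionals and their slopes}

For integers $p\geq0$, put
\[
u=\frac{\alpha}{\alpha+t},\qquad F_p(\mu)=\int u^p\,d\mu(t),\qquad m_p(\mu)=\frac{F_{p+1}(\mu)}{F_p(\mu)}\in(0,1].
\]
These are functions of $\alpha$. By the Cauchy--Schwarz inequality, $m_p$ is nondecreasing in $p$. With $D=\alpha\,\partial_\alpha$ one has $Du=u(1-u)$, and hence
\begin{equation}\label{DF}
DF_p=p\,(F_p-F_{p+1}).
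\end{equation}
The two functionals, each with an associated exponent $d$, are
\[
\text{(\ref{QO}):}\quad P=\alpha^{-2}F_4(\nu),\ \ d=2;\qquad\quad
\text{(\ref{Reg}):}\quad P=\alpha^{-1}\sqrt{F_2(\omega)F_2(\nu)},\ \ d=1.
\]
The upper bound $P_k$ of \cite{GS} is obtained by replacing $(\omega,\nu)$ with $(\omega_{k+1}^R,\nu_k^R)$. The lower bound $P_k^L$ is obtained by replacing it with $(\omega_k^G,\nu_k^G)$.

We call $\psi=D\log P$ the \emph{slope} of $P$, and write $\psi_k$ and $\psi_k^L$ for the slopes of $P_k$ and $P_k^L$. By (\ref{DF}),
\begin{equation}\label{slope}
\psi=d\,(1-2\bar m),\qquad
\bar m=\begin{cases}m_4(\nu)&\text{for (\ref{QO})},\\ \tfrac12\big(m_2(\omega)+m_2(\nu)\big)&\text{for (\ref{Reg})}.\end{cases}
\end{equation}
The Newton map $N(\alpha)=\alpha-P'(\alpha)/P''(\alpha)$ can be written as
\begin{equation}\label{newton}
N(\alpha)=\alpha\Big(1-\frac{\psi}{\chi}\Big),\qquad \chi=\frac{\alpha^2P''}{P}=\psi^2-\psi+D\psi .
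\end{equation}
The functions $N_k$ and $\chi_k$ are defined in the same way from $P_k$, so that (\ref{rec}) reads $\alpha_{k+1}=N_k(\alpha_k)$.

\begin{lemma}\label{lem:basic}
The following statements hold for $P$, and likewise for every $P_k$ and $P_k^L$.
\begin{enumerate}
\item[(i)] For $j\geq1$, $D^j\log P$ is a fixed polynomial in the ratios $r_i=F_{2d+i}/F_{2d}\in[0,1]$, $1\leq i\leq j$, of the measures involved. In particular, it is bounded by a constant that depends only on $j$.
\item[(ii)] $-(d^2-\psi^2)/(2d)\leq D\psi\leq d^2-\psi^2$.
\item[(iii)] If $\psi(\alpha)\leq-2d/5$, then $P''(\alpha)>0$ and $\frac76\alpha\leq N(\alpha)\leq4\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The argument uses only that the measures are positive and supported in $[0,\infty)$. Let $p=2d$. By (\ref{DF}),
\[
Dr_i=(p+i)(r_i-r_{i+1})-p\,r_i(1-r_1),
\]
and (i) follows from (\ref{slope}) by induction.

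For $i=1$, this formula and $r_1^2\leq r_2\leq r_1$ give $-p\,r_1(1-r_1)\leq Dr_1\leq r_1(1-r_1)$. Since $r(1-r)$ is concave, the same inequalities hold with $\bar m$ in place of $r_1$. Now $D\psi=-2d\,D\bar m$ and $d^2-\psi^2=4d^2\bar m(1-\bar m)$ give (ii).

For (iii), let $y=-\psi\in[2d/5,d]$. Then $(d^2-y^2)/(2d)\leq0.42\,d\leq1.05\,y$, so (ii) yields
\[
0.35\,y\leq y\,(y-0.05)\leq\chi\leq d^2+y .
\]
Thus $1/6\leq y/\chi\leq3$, and (\ref{newton}) gives the claim.
\end{proof}

\begin{lemma}\label{lem:cheb}
There is an absolute constant $C$ such that, for all $k\geq2$ and $\alpha>0$,
\[
|\psi_k-\psi|+|\chi_k-\chi|+|\psi_k^L-\psi|\leq C\exp\Big(-\frac{2k}{3}\sqrt{\frac{\alpha}{\alpha+\|A\|^2}}\,\Big).
\]
\end{lemma}

\begin{proof}
Let $\ell=\lceil k/3\rceil$. The Chebyshev polynomial used in the standard conjugate gradient bound provides a polynomial $s$ of degree $\ell-1$ with
\[
|(t+\alpha)s(t)-1|\leq\epsilon:=2\exp\Big(-2\ell\sqrt{\alpha/(\alpha+\|A\|^2)}\Big),\qquad0\leq t\leq\|A\|^2 .
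\]
If $\epsilon>1/2$, the claim follows from the boundedness in Lemma~\ref{lem:basic}(i). Otherwise let $p\leq6$. Since $\deg s^p\leq2k-2$, all four rules integrate $s^p$ exactly. Replacing a measure by its rule therefore changes $F_p$ by a factor between $\big(\frac{1-\epsilon}{1+\epsilon}\big)^6$ and its reciprocal. Hence $r_1$ and $r_2$ change by $O(\epsilon)$, and Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

\section{Analysis of the adaptive rules}\label{sec:main}

All the theorems of this section apply to both (\ref{QO}) and (\ref{Reg}).

\subsection{Nested bounds for the slope}

Upper bounds for a numerator and a denominator do not in general bound their quotient. For the quotients $m_p$, Gauss-type rules do give bounds.

\begin{theorem}\label{thm:ratio}
Let $\mu$ be a nonzero positive measure with finite support in $[0,\infty)$. For all integers $p,k\geq1$ and all $\alpha>0$,
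\[
m_p(\mu_k^G)\leq m_p(\mu_{k+1}^G)\leq m_p(\mu)\leq m_p(\mu_{k+1}^R)\leq m_p(\mu_k^R).
\]
\end{theorem}

\begin{proof}
The $k$-node rule of $\mu$ is also the $k$-node rule of its $(k+1)$-node rule of the same type. It is therefore enough to prove $m_p(\mu_k^G)\leq m_p(\mu)\leq m_p(\mu_k^R)$, and we may assume that the rule differs from $\mu$.

In the Gauss case let $(\mu_+,\mu_-)=(\mu,\mu_k^G)$, and let $z$ be the smallest node. In the Gauss--Radau case let $(\mu_+,\mu_-)=(\mu_k^R,\mu)$ and $z=0$. In both cases $\mu_-$ is supported in $[z,\infty)$. Put
\[
I_p^\pm=\int\frac{d\mu_\pm(t)}{(t+\alpha)^p},\qquad E_p=I_p^+-I_p^-,
\]
and let $q$ be the monic polynomial whose zeros are the free nodes of the rule. The functions
\[
\frac{1}{t+\alpha}\Big(1-\frac{q(t)^2}{q(-\alpha)^2}\Big)\qquad\text{and}\qquad
\frac{1}{t+\alpha}\Big(1+\frac{t\,q(t)^2}{\alpha\,q(-\alpha)^2}\Big)
\]
are polynomials in $t$ of degree at most $2k-1$ and $2k-2$ in the respective cases, and they equal $1/(t+\alpha)$ at the nodes. Exactness gives the classical error formulas
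\[
E_1=\int\frac{q(t)^2\,d\mu(t)}{q(-\alpha)^2\,(t+\alpha)}\qquad\text{and}\qquad
E_1=\int\frac{t\,q(t)^2\,d\mu(t)}{\alpha\,q(-\alpha)^2\,(t+\alpha)} .
\]
In either case, $H(\alpha)=(\alpha+z)E_1(\alpha)$ is a nonnegative combination of products of factors $(\alpha+y)^{-1}$ with $y\geq0$. Hence $(-1)^pH^{(p)}\geq0$. Since $E_1^{(p)}=(-1)^pp!\,E_{p+1}$, the Leibniz rule gives
\[
(\alpha+z)E_{p+1}-E_p=\frac{(-1)^p}{p!}H^{(p)}\geq0 .
\]
As $E_1\geq0$, all the $E_p$ are nonnegative. The location of the support of $\mu_-$ implies that $\rho:=I_{p+1}^-/I_p^-\leq1/(\alpha+z)$. Therefore
\[
I_{p+1}^+=\rho I_p^-+E_{p+1}\geq\rho\,(I_p^-+E_p)=\rho I_p^+ .
\]
Because $m_p(\mu_\pm)=\alpha I_{p+1}^\pm/I_p^\pm$, this says that $m_p(\mu_+)\geq m_p(\mu_-)$.
\end{proof}

Combining Theorem~\ref{thm:ratio} with (\ref{slope}) gives the following.

\begin{corollary}\label{cor:slopes}
For all $k\geq2$ and $\alpha>0$,
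\[
\psi_k\leq\psi_{k+1}\leq\psi\leq\psi_{k+1}^L\leq\psi_k^L .
\]
\end{corollary}

\begin{remark}
The information used by (\ref{rec}) is thus one-sided. If $P_k'(\alpha)>0$, then $P'(\alpha)>0$, so a downhill move to the left is always justified. If $P_k'(\alpha)<0$, the sign of $P'(\alpha)$ is undetermined. The next construction exploits this.
\end{remark}

\subsection{Divergence of the Newton recursion}

Replacing $A$ by $\lambda A$ and $\ain$ by $\lambda^2\ain$ multiplies all iterates and critical points by $\lambda^2$. The normalization of $A_0$ below is therefore no restriction.

\begin{theorem}\label{thm:div}
Let $(A_0,b_0)$ be a problem with $\|A_0\|\leq1$ and $A_0^Tb_0\neq0$, with functional $P^0$ and slope $\psi^0$. For $h\geq12$ and an integer $K\geq2$, let $n_j=2j-1$ and
\[
A=\begin{bmatrix}A_0&0\\0&h\diag(n_1,\dots,n_K)\end{bmatrix},\qquad
b=\begin{bmatrix}b_0\\ \|A_0^Tb_0\|\,h^{-3/2}\,(n_j^{-2})_{j=1}^K\end{bmatrix}.
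\]
Then the following hold for the problem $(A,b)$.
\begin{enumerate}
\item[(a)] For all $\alpha>0$ and $j\geq0$, $|D^j\log P-D^j\log P^0|\leq C_j/h$, where $C_j$ depends only on $j$. In particular, $|\psi-\psi^0|\leq5/h$.
\item[(b)] If $k\leq K$ or $\alpha\geq4$, then $\psi_k(\alpha)\leq-2d/5$.
\item[(c)] If $2\leq\ks\leq K$ and $\ain\geq4\,(6/7)^{K-\ks+1}$, then the iterates (\ref{rec}) satisfy $\alpha_{k+1}\geq\frac76\alpha_k$ for all $k\geq\ks$. Hence $\alpha_k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M=\|A_0^Tb_0\|^2$ and $t_j=h^2n_j^2$. Let $\mu$ stand for $\omega$ or $\nu$, and write $\mu=\mu_0+\mu_1$, where $\mu_0$ belongs to $(A_0,b_0)$ and is supported in $[0,1]$. The weight of $\mu_1$ at $t_j$ is $Mh^{-3}n_j^{-4}$ for $\omega$, and $Mh^{-1}n_j^{-2}$ for $\nu$. Since $\sum_{j\geq1}n_j^{-2}=\pi^2/8<5/4$, in both cases
\begin{equation}\label{masses}
\int t\,d\mu_0\leq M\leq|\mu_0|,\qquad|\mu_1|\leq\frac{5M}{4h},\qquad\mu_1(\{t_j\})\geq\frac{M}{h^3n_j^4}.
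\end{equation}

(a) The function $u$ is at least $\alpha/(\alpha+1)$ on the support of $\mu_0$, and at most this value on the support of $\mu_1$. Therefore
\begin{equation}\label{close}
F_p(\mu_0)\leq F_p(\mu)\leq\Big(1+\frac{5}{4h}\Big)F_p(\mu_0),\qquad|r_i(\mu)-r_i(\mu_0)|\leq\frac{5}{4h},
\end{equation}
for all $p$, $i$ and $\alpha$. Lemma~\ref{lem:basic}(i) and (\ref{slope}) give (a).

(b) We first show that the early Gauss--Radau rules put most of their mass at the origin. Let $\lambda_1,\dots,\lambda_K$ be the Lagrange basis for the nodes $t_1,\dots,t_K$. For $0\leq t\leq1$,
\[
|\lambda_j(t)|\leq|\lambda_j(0)|=\prod_{\substack{i\leq K\\ i\neq j}}\Big|1-\frac{n_j^2}{n_i^2}\Big|^{-1}
\leq\prod_{\substack{i\geq1\\ i\neq j}}\Big|1-\frac{n_j^2}{n_i^2}\Big|^{-1}=\frac{4}{\pi n_j}.
\]
The added factors exceed one, and the last product is evaluated by differentiating $\cos(\pi y/2)=\prod_{i\geq1}(1-y^2/n_i^2)$ at $y=n_j$.

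Let $q$ be a polynomial of degree at most $K$ with $q(0)=1$, and put $Y=(\sum_{j}q(t_j)^2n_j^{-4})^{1/2}$. Interpolating $(q(t)-1)/t$ at $t_1,\dots,t_K$ shows that $|q(t)-1|\leq St$ on $[0,1]$, where
\[
S=\frac{4}{\pi h^2}\sum_{j=1}^K\frac{|q(t_j)|+1}{n_j^3}\leq\frac{\sqrt2\,Y+1.35}{h^2}.
\]
The last step uses the Cauchy--Schwarz inequality and $\sum_jn_j^{-3}<1.06$. Thus $q(t)^2\geq1-2St$ on $[0,1]$. By (\ref{masses}), and after minimizing over $Y$,
\[
\int q^2\,d\mu\geq|\mu_0|+M\Big(\frac{Y^2}{h^3}-2S\Big)\geq|\mu_0|-M\Big(\frac2h+\frac{2.7}{h^2}\Big).
\]
By (\ref{christoffel}), every Gauss--Radau rule for $\mu$ with at most $K+1$ nodes has, away from the origin, mass at most
\[
M\Big(\frac{5}{4h}+\frac2h+\frac{2.7}{h^2}\Big)\leq0.3\,|\mu| .
\]
Since $u=1$ at the origin, such a rule has $m_p\geq m_0\geq0.7$ for all $\alpha$. By (\ref{slope}), $\psi_k\leq-2d/5$ for $k\leq K$.

If $\alpha\geq4$, then $u\geq4/5$ on $[0,1]$, so
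\[
m_p(\mu)\geq m_0(\mu)\geq\frac45\Big(1+\frac{5}{48}\Big)^{-1}>0.7 .
\]
Thus $\psi(\alpha)\leq-2d/5$, and Corollary~\ref{cor:slopes} transfers this bound to every $\psi_k$.

(c) By (b) and Lemma~\ref{lem:basic}(iii), $\alpha_{k+1}\geq\frac76\alpha_k$ for $\ks\leq k\leq K$. Hence $\alpha_{K+1}\geq4$, and the same two facts apply at every later step.
\end{proof}

\begin{remark}
The bounds in (a) do not involve $K$. One can first choose $h$ so that a given nondegenerate minimizer of $P^0$ persists and moves as little as desired. One can then choose $K$ so that the threshold in (c) is as small as desired. In particular, (\ref{rec}) can diverge when it is started at an exact minimizer of $P$.
\end{remark}

\begin{remark}
Damping or capping the Newton step does not help, because (b) concerns only the functions $P_k$. Consider any update for which $\log(\alpha_{k+1}/\alpha_k)\geq\tau_k$ whenever $\psi_k(\alpha_k)\leq-2d/5$, where $\tau_k\geq0$ are fixed numbers with $\sum_k\tau_k=\infty$. The proof of (c) gives $\alpha_k\to\infty$ as soon as $\sum_{k=\ks}^K\tau_k\geq\log(4/\ain)$.
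\end{remark}

\begin{remark}
Small instances suffice for the settings of \cite{GS}. For (\ref{QO}), take $A_0=\diag(1,10^{-3})$, $b_0=(1,10^{-1})^T$, $h=12$ and $K=70$. Here $\psi^0(10^{-3})<-1.9$ and $\psi^0(10^{-1})>1.6$, so by (a) $P$ has a local minimizer between these two points. After $A$ is divided by its norm $1668$, this minimizer lies between $3\cdot10^{-10}$ and $4\cdot10^{-8}$. Since $10^{-10}\cdot1668^2\cdot(7/6)^{69}>4$, the recursion with $\ks=2$ and $\ain=10^{-10}$ diverges on this problem of order $72$.
\end{remark}

\subsection{Convergence from very small initial guesses}\label{sec:conv}

Let $0<c\leq1/4$, let $P'(\as)=0$, and let $0<\ain\leq\as$. Consider the following conditions.
\begin{enumerate}
\item[(H1)] $\psi(\alpha)\leq-2d/5$ whenever $\ain\leq\alpha\leq c\,\as$.
\item[(H2)] $\alpha^2P''(\alpha)\geq c\,P(\alpha)$ and $P'''(\alpha)\leq0$ whenever $c\,\as\leq\alpha\leq\as$.
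\end{enumerate}
Condition (H1) says that, far to the left of $\as$, the functional decreases at least like $\alpha^{-2d/5}$. Condition (H2) makes $-P'$ strictly decreasing and convex just to the left of its zero, which is the shape assumed in \cite[Theorem~1]{GS}. Both conditions concern $P$ alone.

\begin{theorem}\label{thm:conv}
Assume (H1) and (H2). Then Newton's method for $P$, started at $\ain$, converges to $\as$. Moreover, there is a constant $C$, depending only on $c$, such that (\ref{rec}) is well defined and converges to $\as$ whenever (\ref{threshold}) holds.
\end{theorem}

\begin{proof}
Rescale so that $\as=1$ and $\kappa=\|A\|^2$. For $\alpha>\|A\|^2$ one has $u>1/2$ on both supports, and hence $\psi<0$. Thus $\kappa\geq1$.

We begin with the exact Newton map. By Lemma~\ref{lem:basic}(i), the functions $D\psi$, $D\chi$ and $\alpha^3P'''/P$ are bounded by absolute constants. Also $\psi(1)=0$, $\chi\geq c$ on $[c,1]$, and
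\[
N'=\frac{P'P'''}{(P'')^2}=\frac{\psi}{\chi^2}\cdot\frac{\alpha^3P'''}{P}.
\]
Hence there is $\delta\in(0,1/2]$, depending only on $c$, such that $\chi\geq c/2$ on $J=[c,1+\delta]$ and $|N'|\leq1/2$ on $[1-\delta,1+\delta]$. On $[c,1)$ the function $P'$ is negative, increasing and concave, so $\alpha<N(\alpha)\leq1$ there. By compactness of $[c,1-\delta]$, there is $\theta<1$ such that
\begin{equation}\label{contr}
|N(\alpha)-1|\leq\theta\,|\alpha-1|,\qquad\alpha\in J .
\end{equation}

By Lemma~\ref{lem:cheb} and (\ref{newton}), there is $C'$, depending only on $c$, such that for $k\geq C'\sqrt\kappa$ one has $\chi_k>0$ on $J$ and
\[
\epsilon_k:=\max_J|N_k-N|\leq\delta/2 .
\]
Furthermore $\epsilon_k\to0$. For these $k$, the map $N_k$ sends $J$ into itself. Indeed, on $[c,1]$ Corollary~\ref{cor:slopes} gives $\psi_k\leq\psi\leq0$, so that $\alpha\leq N_k(\alpha)\leq1+\delta/2$. On $[1,1+\delta]$ one has $|N_k(\alpha)-1|\leq\delta$. Consequently, if $\alpha_k\in J$ for some $k\geq C'\sqrt\kappa$, then all later iterates lie in $J$ and satisfy
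\[
|\alpha_{k+1}-1|\leq\theta\,|\alpha_k-1|+\epsilon_k ,
\]
which implies $\alpha_k\to1$.

It remains to show that the iterates enter $J$, and that they do not enter too early. While $\ain\leq\alpha_k<c$, condition (H1), Corollary~\ref{cor:slopes} and Lemma~\ref{lem:basic}(iii) give $\frac76\alpha_k\leq\alpha_{k+1}\leq4\alpha_k$. So there is a first index $k_1\geq\ks$ with $\alpha_{k_1}\geq c$. It satisfies $\alpha_{k_1}\leq\max\{\ain,4c\}\leq1$ and
\[
k_1\geq\ks+\tfrac12\log(c/\ain)\geq\tfrac12\big(C\sqrt\kappa-\log(1/c)\big).
\]
With $C=2C'+\log(1/c)$ this gives $k_1\geq C'\sqrt\kappa$, as required.

The statement about Newton's method for $P$ follows from the same argument with $N_k=N$, in which case no condition on $k$ is needed.
\end{proof}

\subsection{An update based on both bounds}

By Corollary~\ref{cor:slopes}, the lower bound supplies the information that (\ref{rec}) lacks: $\psi_k^L(\alpha)<0$ implies $P'(\alpha)<0$. Let $\hat\psi_k$ be the point of the interval $[\psi_k(\alpha_k),\psi_k^L(\alpha_k)]$ that is nearest to zero, and set
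\begin{equation}\label{two}
\alpha_{\ks}=\ain,\qquad\alpha_{k+1}=\alpha_k\Big(\frac{d-\hat\psi_k}{d+\hat\psi_k}\Big)^{1/(2d)},\quad k\geq\ks .
\end{equation}
Like (\ref{rec}), this update needs only a fixed number of tridiagonal solves of order at most $k+1$ per GKB step.

\begin{theorem}\label{thm:two}
Let $\ks\geq2$ and $\ain>0$. If $P'(\ain)\geq0$, let $\alpha_\infty$ be the largest critical point of $P$ in $(0,\ain]$, or $0$ if there is none. If $P'(\ain)<0$, let $\alpha_\infty$ be the smallest critical point in $(\ain,\infty)$, or $\infty$ if there is none. Then the sequence (\ref{two}) tends monotonically to $\alpha_\infty$.
\end{theorem}

\begin{proof}
Since $\nu$ has no mass at the origin, $|\psi|<d$. Let $\Lambda=\artanh(\psi/d)$. Lemma~\ref{lem:basic}(ii) gives $D\Lambda\leq d$. The update (\ref{two}) reads
\[
\log\alpha_{k+1}=\log\alpha_k-\frac1d\artanh(\hat\psi_k/d),
\]
and $\hat\psi_k$ lies between $0$ and $\psi(\alpha_k)$ by Corollary~\ref{cor:slopes}.

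Suppose that $P'(\ain)\geq0$ and $\alpha_\infty\leq\alpha_k\leq\ain$. Then $\psi(\alpha_k)\geq0$, so $\alpha_{k+1}\leq\alpha_k$. If $\alpha_\infty>0$, then $\Lambda(\alpha_\infty)=0$, and therefore
\[
\log(\alpha_k/\alpha_{k+1})\leq\Lambda(\alpha_k)/d\leq\log(\alpha_k/\alpha_\infty).
\]
Thus $\alpha_{k+1}\geq\alpha_\infty$, which is trivial if $\alpha_\infty=0$. By induction the sequence decreases to a limit in $[\alpha_\infty,\ain]$. If this limit is positive, then $\hat\psi_k\to0$, and Lemma~\ref{lem:cheb} shows that $\psi$ vanishes there. In either case the limit is $\alpha_\infty$.

If $P'(\ain)<0$, the argument is the same with the directions reversed. When $\alpha_\infty$ is finite, it uses $-\Lambda(\alpha_k)\leq d\log(\alpha_\infty/\alpha_k)$.
\end{proof}

\begin{remark}
The iterate in (\ref{two}) stays where it is as long as the two bounds disagree on the sign of the slope. This can take many steps if $\ain$ is tiny. A point with $P_k'(\ain)>0$, if one is available, avoids the initial wait. From such a point $\hat\psi_k=\max\{\psi_k(\alpha_k),0\}$, so the lower bound need not be evaluated.
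\end{remark}

\section{Examples}\label{sec:ex}

This section is restricted to (\ref{QO}). In both examples (H1) and (H2) hold, so Newton's method for $P$ converges, and the failure is caused by interlacing it with GKB.

With $r_i=F_{4+i}/F_4$, differentiation of $\alpha^2(\alpha+t)^{-4}$ gives
\begin{equation}\label{qoder}
\psi=2-4r_1,\qquad\chi=2-16r_1+20r_2,\qquad\frac{\alpha^3P'''}{P}=-24r_1+120r_2-120r_3 ,
\end{equation}
and hence
\begin{equation}\label{qonewton}
\frac{N(\alpha)}{\alpha}=\frac{20F_6-12F_5}{2F_4-16F_5+20F_6}.
\end{equation}
The same formulas hold for $P_k$, with $\nu$ replaced by $\nu_k^R$. The following lemma will be used to verify the hypotheses.

\begin{lemma}\label{lem:model}
Let $0<\alo\leq\bar\alpha/8$, and suppose that
\[
\Big|r_i(\alpha)-\frac{1}{1+(\alpha/\bar\alpha)^4}\Big|\leq\frac1{200}\qquad\text{for }i=1,2,3\text{ and }\alo\leq\alpha\leq2\bar\alpha .
\]
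Then $P$ has a critical point $\as\in[\bar\alpha/2,2\bar\alpha]$ such that (H1) and (H2) hold with $c=1/4$ for every $\ain\in[\alo,\as]$.
\end{lemma}

\begin{proof}
By (\ref{qoder}), $\psi<-1.7$ on $[\alo,\bar\alpha/2]$ and $\psi(2\bar\alpha)>1.7$. On $[\alo,2\bar\alpha]$ one has $\chi\geq2-\frac{36}{200}$ and $\alpha^3P'''/P\leq-\frac{24}{17}+\frac{264}{200}<0$. Since $\alo\leq\as/4\leq\bar\alpha/2$, the claim follows.
\end{proof}

\paragraph{Example 1.} The first example shows that condition (\ref{threshold}) has the right order.

\begin{proposition}\label{prop:sharp}
For (\ref{QO}), there is an absolute constant $c_0>0$, and there are problems with arbitrarily large $\kappa$, with the following properties. Conditions (H1) and (H2) hold with $c=1/4$ for every $\ain\in[e^{-\kappa}\as,\as]$. The iterates (\ref{rec}) tend to infinity whenever $\ain\leq\as$ and
\[
\ks+\log(\as/\ain)\leq c_0\sqrt\kappa .
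\]
\end{proposition}

\begin{proof}
For $w,t_0\in(0,1)$, let $A_0=\diag(1,\sqrt{t_0})$ and $b_0=(1,\sqrt{w/t_0})^T$. The measure $\nu_0$ of this problem has weight $1$ at $1$ and weight $w$ at $t_0$. Put $\bar\alpha=w^{1/4}$. Uniformly for $\alo\leq\alpha\leq2\bar\alpha$ and $i=1,2,3$,
\[
r_i(\nu_0)=\frac{w}{w+\alpha^4}+O\big(w^{1/4}+t_0/\alo\big).
\]
Fix $w$ and the ratio $t_0/\alo$ as absolute constants, so small that the error term is at most $1/400$.

Apply Theorem~\ref{thm:div} with $h=500$ and a large $K$. The norm $\|A\|=500(2K-1)$ does not depend on $t_0$, so we may take
\[
\alo=(\bar\alpha/8)\exp(-2\|A\|^2/\bar\alpha).
\]
By (\ref{close}), the ratios $r_i$ change by at most $1/400$, and Lemma~\ref{lem:model} applies to $(A,b)$. It gives $\as\in[\bar\alpha/2,2\bar\alpha]$. Hence $\alo\leq e^{-\kappa}\as$, and $\sqrt\kappa/K$ lies between two positive absolute constants.

Since $0.15<\log(7/6)<1$, the hypothesis of Theorem~\ref{thm:div}(c) holds if $\ain\leq\as$ and
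\[
\ks+\log(\as/\ain)\leq0.15\,K-\log(4/\as).
\]
For large $K$, the right-hand side is at least $K/10\geq c_0\sqrt\kappa$.
\end{proof}

\paragraph{Example 2.} The data in Example~1 have only small components along the leading singular vectors. In the next example the exact solution lies in the span of the leading singular vectors, and the noise level tends to zero.

Let $t_1,\dots,t_K$ be the zeros of the Chebyshev polynomial $T_K$, mapped affinely to $[1/9,1]$. Let $w=(3/4)^{12K}$ and $t_0=\sqrt w$, and set
\[
A=\diag(\sqrt{t_1},\dots,\sqrt{t_K},\sqrt{t_0}),\qquad
b=\big((Kt_1)^{-1/2},\dots,(Kt_K)^{-1/2},\,w^{1/4}\big)^T .
\]
The last entry of $b$ is regarded as the noise. The measure $\nu$ has weight $1/K$ at each of $t_1,\dots,t_K$, and weight $w$ at $t_0$.

\begin{proposition}\label{prop:neg}
For (\ref{QO}) and all sufficiently large $K$, this problem has a local minimizer $\as>w^{0.26}$ such that (H1) and (H2) hold with $c=1/4$ for every $\ain\in[w^{0.26},\as]$. For each of these initial guesses, (\ref{rec}) with $\ks=2$ produces a negative parameter $\alpha_{K+2}$.
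\end{proposition}

\begin{proof}
Let $\gamma=K^{-1}\sum_{j=1}^Kt_j^{-4}\in[1,9^4]$ and $\bar\alpha=(w/\gamma)^{1/4}$. Uniformly on $[w^{0.26},2\bar\alpha]$, both $\alpha$ and $t_0/\alpha$ tend to zero as $K\to\infty$. Hence $r_i=w/(w+\gamma\alpha^4)+o(1)$ there, and Lemma~\ref{lem:model} gives the first claim, with $\as\leq2w^{1/4}$.

The polynomials $1,\sqrt2\,T_1,\dots,\sqrt2\,T_{K-1}$ are orthonormal for the uniform probability measure on the zeros of $T_K$. The interval $0\leq t\leq1/9$ corresponds to $[-5/4,-1]$, where $|T_j|\leq2^j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{extrap}
q(t)^2\leq\frac{4^K}{K}\sum_{j=1}^Kq(t_j)^2\qquad\text{for }0\leq t\leq1/9,\ \deg q\leq K-1 .
\end{equation}
By (\ref{christoffel}), it follows that $\nu_k^R(\{0\})\geq4^{-K}$ for $k\leq K$. On the other hand, the choice $q=\prod_{j=1}^K(1-t/t_j)$ in (\ref{christoffel}) gives $\nu_{K+1}^R(\{0\})\leq w$.

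Let $2\leq k\leq K+1$, let $\zeta$ be a nonzero node of $\nu_k^R$, and let $q$ be the monic polynomial of degree $k-2$ that vanishes at the other nonzero nodes. Put $Z=K^{-1}\sum_{j=1}^Kt_jq(t_j)^2>0$. By exactness and (\ref{extrap}), for large $K$,
\[
\zeta=\frac{\int t^2q^2\,d\nu}{\int t\,q^2\,d\nu}\geq\frac{Z/9}{Z+9\cdot4^Kw\,t_0Z}\geq\frac1{10}.
\]
So all the nonzero nodes lie in $[1/10,1]$. At these nodes, $\alpha/2\leq u\leq10\alpha$ for $\alpha\leq1$.

For $k\leq K$ and $\alpha\leq3w^{1/6}$, the nonzero nodes thus contribute to $F_4(\nu_k^R)$ a fraction of at most $2\cdot4^K(10\alpha)^4=O(2^{-K})$, because $4\,(3/4)^8<1/2$. By (\ref{qonewton}),
\[
N_k(\alpha)=\tfrac43\,\alpha\,\big(1+O(2^{-K})\big).
\]
Since $(4/3)^K=w^{-1/12}$ and $w^{0.26}\leq\ain\leq2w^{1/4}$, induction shows that $\alpha_2,\dots,\alpha_{K+1}\leq3w^{1/6}$, and that $\alpha_{K+1}\geq w^{0.18}$ for large $K$.

Finally, evaluate (\ref{qonewton}) for $\nu_{K+1}^R$ at $\alpha=\alpha_{K+1}$. The denominator is positive, because $2-16u+20u^2>0$ both at $u=1$ and for small $u$. The nonzero nodes carry mass at least $1$, so the numerator satisfies
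\[
\int u^5(20u-12)\,d\nu_{K+1}^R\leq8w-11(\alpha/2)^5\leq8w-\tfrac{11}{32}\,w^{0.9}<0
\]
for large $K$. Hence $\alpha_{K+2}<0$.
\end{proof}

\section{Conclusions and future work}\label{sec:end}

The convergence theorem of \cite{GS} for the discrepancy principle does not extend to the recursion (\ref{rec}) for the quasi-optimality and Regi\'nska criteria. The slopes of the Gauss--Radau bounds are nested, but they always err in the direction of larger parameters. Under (H1) and (H2), convergence is restored if the iterates are kept from reaching the minimizer for a number of GKB steps proportional to $\sqrt\kappa$, either by a late start or by a very small initial guess. For the quasi-optimality criterion, no delay of smaller order is sufficient. With both quadrature bounds, the update (\ref{two}) is monotone and needs neither condition.

The lower bounds are worst-case statements, and they do not contradict the experiments in \cite{GS}. It remains to determine how (\ref{rec}) behaves for regularly decaying spectra and random noise, and whether (\ref{threshold}) is also sharp for the Regi\'nska criterion within the class (H1)--(H2). Theorems~\ref{thm:conv} and~\ref{thm:two} concern critical points of $P$, and they make no claim about global minimality or about the reconstruction error. Generalized cross validation is not covered, since its trace term is not a quadratic form in the data.

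\begin{thebibliography}{99}

\bibitem{Bazan} F.~S.~V. Baz\'an. Fixed-point iterations in determining the Tikhonov regularization parameter. \emph{Inverse Problems}, 24:035001, 2008.

\bibitem{BB} F.~S.~V. Baz\'an and L.~S. Borges. GKB-FP: an algorithm for large-scale discrete ill-posed problems. \emph{BIT}, 50:481--507, 2010.

\bibitem{CGR} D.~Calvetti, G.~H. Golub, and L.~Reichel. Estimation of the L-curve via Lanczos bidiagonalization. \emph{BIT}, 39:603--619, 1999.

\bibitem{CHR} D.~Calvetti, P.~C. Hansen, and L.~Reichel. L-curve curvature bounds via Lanczos bidiagonalization. \emph{Electron. Trans. Numer. Anal.}, 14:20--35, 2002.

\bibitem{CSV} J.~Cornelis, N.~Schenkels, and W.~Vanroose. Projected Newton method for noise constrained Tikhonov regularization. arXiv:1910.08432, 2019.

\bibitem{GN} S.~Gazzola and P.~Novati. Automatic parameter setting for Arnoldi--Tikhonov methods. \emph{J. Comput. Appl. Math.}, 256:180--195, 2014.

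\bibitem{GS} S.~Gazzola and M.~Sabat\'e Landman. Adaptive regularization parameter choice rules for large-scale problems. arXiv:1907.05666, 2019.

\bibitem{GM} G.~H. Golub and G.~Meurant. \emph{Matrices, Moments and Quadrature with Applications}. Princeton University Press, 2010.

\bibitem{GvM} G.~H. Golub and U.~von Matt. Tikhonov regularization for large scale problems. In \emph{Scientific Computing (Hong Kong, 1997)}, Springer, 1997.

\bibitem{Hanke} M.~Hanke. A note on Tikhonov regularization of large linear problems. \emph{BIT}, 43:449--451, 2003.

\bibitem{LRW} G.~L\'opez Lagomasino, L.~Reichel, and L.~Wunderlich. Matrices, moments, and rational quadrature. \emph{Linear Algebra Appl.}, 429:2540--2554, 2008.

\bibitem{Nem} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8:153--175, 1992.

\bibitem{Reg} T.~Regi\'nska. A regularization parameter in discrete ill-posed problems. \emph{SIAM J. Sci. Comput.}, 17:740--749, 1996.

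\bibitem{TG} A.~N. Tikhonov and V.~B. Glasko. Use of the regularization method in non-linear problems. \emph{USSR Comput. Math. Math. Phys.}, 5:93--107, 1965.

\end{thebibliography}
\end{document}
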